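# The Cost of Being Forgotten: Optimal Redaction under Arbitrary Correlation and Its Threshold on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples of a correlated dataset must be redacted to keep the leakage about one sample at most $\epsilon$. For every joint distribution on a finite alphabet, the optimum over all mechanisms equals a Lipschitz version of the hockey-stick divergence, up to factors independent of $\epsilon$ and of the dataset size. For positive Markov chains on regular trees, the optimum stays bounded at every $\epsilon>0$ exactly when the root cannot be reconstructed and the chain is strictly below the Kesten–Stigum bound. We also find its exponent in $\epsilon$. Local mechanisms obey a different threshold, and may have to redact almost the whole dataset when a bounded number of redactions suffices.

## I. Introduction

A request to be forgotten, as granted by the GDPR or the CCPA, names one sample. When the data are correlated, the other samples still carry information about it, so some of them must be deleted too. The basic question is how many, and whether this number stays bounded as the dataset grows.

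Maßny, Bitar, Ye and El Rouayheb [1] pose this question under inferential privacy [3], [4]. Improving on [2], they find the best *local redaction mechanism* (LRM) for a binary Markov chain. For perfect privacy of the first state of a Markov chain, the optimum over all mechanisms is known [5], [6]. For general distributions, [5] gives perfect-privacy bounds that need not match. Deletion under rule-based dependencies is studied in [7], and transport distances are used to calibrate additive noise in [8], [9]. To our knowledge, the unrestricted optimum at positive leakage has not been characterized, even for a Markov chain.

Networks are a motivating example in [1], and they raise a difficulty that chains do not. On a mixing chain, a fixed window of redactions achieves any given positive leakage. In a network, the number of samples grows with distance while their individual influences decay, and every fixed window may fail.

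*Contributions:* We characterize the optimal number of redactions up to constant factors for arbitrary correlations, and obtain a single-letter formula for Markov chains. On trees, we find the exact condition for bounded cost, an efficient mechanism with bounded cost under that condition, and the optimal exponent in $\epsilon$. Finally, we find the exact condition for LRMs. It is strictly stronger, and the price of locality can be linear in the dataset size.

## II. Problem Setting and Definitions

*Notation:* We write $s^\pm=\max\{\pm s,0\}$. For a function on the alphabet, $|\cdot|$ is the maximum norm. The Hamming distance is $\operatorname{dist}$, and "Lipschitz" refers to this distance. Logarithms are natural unless a base is shown.

*Problem formulation:* The samples $X_0,\dots,X_n$ take values in an alphabet $\mathcal X$ of size $k\ge2$, and $X_0$ is to be forgotten. Let $\pi_a=\Pr(X_0=a)>0$ and $\pi_{\min}=\min_a\pi_a$. The subscript in $\Pr_a$ and $\mathbb E_a$ denotes conditioning on $X_0=a$. Let $\mu_a$ be the law of $\mathbf X=(X_1,\dots,X_n)$ under $\Pr_a$.

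A *mechanism* is a channel from $(X_0,\mathbf X)$ to a vector $\mathbf Y$ with $Y_t\in\{X_t,\star\}$. It is *blind* if it does not read $X_0$. It is an LRM if it is blind and $\Pr(\mathbf y\mid\mathbf x)=\prod_t\Pr(y_t\mid x_t)$.

**Definition 1 (Privacy).** A mechanism is *$\epsilon$-private* if $\Pr_a(\mathbf Y=\mathbf y)\le e^\epsilon\Pr_b(\mathbf Y=\mathbf y)$ for all $a,b,\mathbf y$.

**Definition 2 (Cost).** The *cost* of a mechanism is $\mathbb E N(\mathbf Y)$, where $N$ counts redactions. We write $C(\epsilon)$ for the least cost of an $\epsilon$-private mechanism and $C^{\rm loc}(\epsilon)$ for that of an $\epsilon$-private LRM.

The utility of [1] is $1-\mathbb EN(\mathbf Y)/n$.

**Definition 3 (Lipschitz hockey-stick divergence).**
$$D_\epsilon(a,b)=\sup\{\mathbb E_af(\mathbf X)-e^\epsilon\,\mathbb E_bf(\mathbf X)\;:\;f\ge0\text{ is 1-Lipschitz}\}.$$

The ordinary hockey-stick divergence uses $0\le f\le1$ instead. By Kantorovich duality, $D_0(a,b)$ is the *transport distance* between $\mu_a$ and $\mu_b$, that is, the least expected Hamming distance in a coupling.

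*Tree model:* The samples are indexed, level by level, by the vertices of a complete $d$-ary tree of depth $h$, with $d\ge2$ and root $X_0$. Thus $d^h\le n\le2d^h$. Each child is drawn independently from its parent through a transition matrix $P$ with positive entries and stationary law $\pi$. We write $C_h$ and $C_h^{\rm loc}$ for the two costs, and $C_\infty=\sup_hC_h$.

The matrix $P$ preserves $\mathcal H=\{g:\pi(g)=0\}$, where $\pi(g)=\sum_x\pi_xg(x)$. Let $\lambda$ be its spectral radius on $\mathcal H$. For each $\lambda'>\lambda$,
$$|P^ig|\le K(\lambda')^i|g|\qquad(g\in\mathcal H,\ i\ge0).\tag{1}$$
Here and below, $c$ and $K$ are positive constants that may change between lines. They depend on $P$, $d$ and fixed auxiliary parameters, but not on $h$, $\epsilon$ or the level.

The root is *non-reconstructible* if, for all $a,b$, the total variation distance between the laws of level $j$ under $\Pr_a$ and $\Pr_b$ tends to zero as $j\to\infty$. The *max-influence* $I_j$ is the largest log-likelihood ratio between these laws, over all $a,b$ and all values of level $j$. Both quantities are nonincreasing in $j$ by data processing. The condition $I_j\to0$ is the Gibbs uniqueness condition.

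## III. Main Results

**Theorem 1 (Arbitrary correlation).** For every joint distribution and every $\epsilon\ge0$,
$$\sum_a\pi_a\max_bD_\epsilon(a,b)\;\le\;C(\epsilon)\;\le\;(k-1)\sum_{a\ne b}D_\epsilon(a,b).$$

The same $\epsilon$ appears on both sides. For a uniform binary $X_0$, the bounds differ by a factor of two.

**Corollary 1 (Markov chains).** If $X_0-X_1-\cdots-X_n$ is any Markov chain, then
$$D_\epsilon(a,b)=\sum_{t=1}^n\sum_{x\in\mathcal X}\big(\Pr\nolimits_a(X_t=x)-e^\epsilon\Pr\nolimits_b(X_t=x)\big)^+.$$

**Theorem 2 (Threshold on trees).** In the tree model:

1. $C_\infty(\epsilon)<\infty$ for every $\epsilon>0$ if and only if
$$\text{the root is non-reconstructible and }d\lambda^2<1.\tag{2}$$
Under (2), bounded cost is achieved by a blind mechanism that uses $O(n\log n)$ arithmetic operations.
2. If (2) holds and $d\lambda>1$, then, as $\epsilon\to0$,
$$C_\infty(\epsilon)=\epsilon^{-\alpha+o(1)},\qquad\alpha=\frac{\log(d\lambda)}{\log\big(1/(\sqrt d\,\lambda)\big)}.$$
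3. For each sufficiently small fixed $\epsilon>0$, the cost $C_h(\epsilon)$ is $\Omega(\log n)$ if the root is reconstructible, $\Omega(n^{1/2-K\epsilon^2})$ if $d\lambda^2=1$, and $\Omega(n^{1+\log_d\lambda})$ if $d\lambda^2>1$.

The Kesten–Stigum bound says that $d\lambda^2>1$ implies reconstruction [10]. Hence (2) is non-reconstruction with the boundary case removed.

All of Theorem 2 also holds for blind mechanisms. To see this, redact level 1 and protect the root of each of the $d$ subtrees with leakage $\epsilon/d$. This is blind and $\epsilon$-private, and costs $d+dC_{h-1}(\epsilon/d)$.

**Theorem 3 (Price of locality).** In the tree model, $\sup_hC_h^{\rm loc}(\epsilon)<\infty$ for every $\epsilon>0$ if and only if $I_j\to0$. If $d\lambda>1$, then for all $h$ and $\epsilon>0$,
$$C_h^{\rm loc}(\epsilon)\ge\pi_{\min}\big(1-K\sqrt\epsilon\big)\,n.$$
For a binary alphabet, the factor $\pi_{\min}$ can be dropped.

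Table I specializes these results to the binary symmetric channel. For this channel, $I_j\to0$ exactly when $d\lambda\le1$, and non-reconstruction holds exactly when $d\lambda^2\le1$ [10], [11]. The upper bounds in the last two rows follow from Theorem 1 and the standard edge-by-edge coupling (cf. [12]), which gives $D_0\le\sum_{j\le h}(d\lambda)^j$.

**Table I.** Cost at small fixed $\epsilon$ for flip probability $(1-\lambda)/2$.

| Correlation | Best LRM | Best mechanism |
|---|---|---|
| $\lambda\le1/d$ | bounded | bounded |
| $1/d<\lambda<1/\sqrt d$ | $(1-O(\sqrt\epsilon))n$ | bounded, $\epsilon^{-\alpha+o(1)}$ |
| $\lambda=1/\sqrt d$ | $(1-O(\sqrt\epsilon))n$ | between $n^{1/2-O(\epsilon^2)}$ and $O(\sqrt n)$ |
| $\lambda>1/\sqrt d$ | $(1-O(\sqrt\epsilon))n$ | $\Theta(n^{1+\log_d\lambda})$ |

## IV. Optimal Redaction Mechanisms

The analysis is organized around three questions.

- **(Q1) What forces a mechanism to redact?**
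- **(Q2) How can rare revealing datasets be handled without leaking that they occurred?**
- **(Q3) Why do local mechanisms fail earlier?**

Sections IV-A and IV-B treat arbitrary distributions. Sections IV-C and IV-D give the upper and lower bounds on trees. Three tree estimates are proved in the appendices.

### A. Duality

*Proof of Theorem 1.* **Lower bound.** Let $f\ge0$ be 1-Lipschitz. Let $\underline f(\mathbf y)$ be its minimum over all completions of $\mathbf y$. Then
$$0\le\underline f(\mathbf Y)\le f(\mathbf X)\le\underline f(\mathbf Y)+N(\mathbf Y).$$
For an $\epsilon$-private mechanism, this gives
$$\mathbb E_af-\mathbb E_aN\le\mathbb E_a\underline f\le e^\epsilon\mathbb E_b\underline f\le e^\epsilon\mathbb E_bf.$$
Thus $\mathbb E_aN\ge D_\epsilon(a,b)$ for every $b$. Average over $a$.

**Upper bound.** We use the two-valued likelihood patterns familiar from staircase mechanisms [13]. A *label* consists of a tuple $\mathbf z=(\mathbf x^a)_{a\in\mathcal X}$ of datasets and a vector $\theta\in\{e^{-\epsilon},1\}^{\mathcal X}$. Let $N(\mathbf z)$ count the coordinates at which the datasets do not all agree. Consider the linear program
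$$\min_{\omega\ge0}\sum_{\mathbf z,\theta}\omega(\mathbf z,\theta)N(\mathbf z)\quad\text{s.t.}\quad\sum_{\mathbf z,\theta:\ \mathbf x^a=\mathbf x}\theta_a\,\omega(\mathbf z,\theta)=\mu_a(\mathbf x)\ \text{ for all }a,\mathbf x.\tag{3}$$
It is feasible: take $\theta\equiv1$ and any coupling.

A feasible $\omega$ defines a mechanism. On input $(a,\mathbf x)$, draw a label having $\mathbf x^a=\mathbf x$ with probability $\theta_a\omega(\mathbf z,\theta)/\mu_a(\mathbf x)$, and redact the coordinates counted by $N(\mathbf z)$. Under $\Pr_a$ the label has law $\theta_a\omega$, and the output is a function of the label. So the mechanism is $\epsilon$-private, and its cost is at most the objective in (3).

By linear programming duality, there are functions $\varphi_a$ with
$$C(\epsilon)\le\sum_a\mathbb E_a\varphi_a,\qquad\sum_a\theta_a\varphi_a(\mathbf x^a)\le N(\mathbf z)\ \text{ for all labels}.$$
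Define the 1-Lipschitz functions
$$\psi_a(\mathbf x)=\max_{\mathbf x',\ \theta_a\in\{e^{-\epsilon},1\}}\big[\theta_a\varphi_a(\mathbf x')-\operatorname{dist}(\mathbf x',\mathbf x)\big].$$
Since $N(\mathbf z)\le\sum_a\operatorname{dist}(\mathbf x^a,\mathbf x)$ for every $\mathbf x$, we have $\sum_a\psi_a\le0$. Taking $\mathbf x'=\mathbf x$ gives $\varphi_a\le\min\{\psi_a,e^\epsilon\psi_a\}=\psi_a^+-e^\epsilon\psi_a^-$.

We now match the positive parts with the negative parts. For $a\ne b$, put $g_{ab}=s_1s_2/(s_2+s_3)$, with $0/0=0$, where
$$s_1=\psi_a^+,\qquad s_2=\psi_b^-,\qquad s_3=\sum_{a'\notin\{a,b\}}\psi_{a'}^-.$$
Whenever $s_1>0$, we have $s_2+s_3=\sum_{a'}\psi_{a'}^-\ge\sum_{a'}\psi_{a'}^+$. Therefore
$$s_1\le s_2+s_3,\qquad\sum_{b:\,b\ne a}g_{ab}=\psi_a^+,\qquad\sum_{a:\,a\ne b}g_{ab}\le\psi_b^-.$$

The function $s_1s_2/(s_2+s_3)$ is continuous on the convex cone $\{s\ge0:s_1\le s_2+s_3\}$. Away from the origin, its three partial derivatives are bounded in absolute value by $\tau$, $1-\tau$ and $1$, where $\tau=s_2/(s_2+s_3)$. Changing one sample changes $s_1$ and $s_2$ by at most $1$, and $s_3$ by at most $k-2$. Hence $g_{ab}\ge0$ is $(k-1)$-Lipschitz, and
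$$C(\epsilon)\le\sum_{a\ne b}\big(\mathbb E_ag_{ab}-e^\epsilon\mathbb E_bg_{ab}\big)\le(k-1)\sum_{a\ne b}D_\epsilon(a,b).\qquad\blacksquare$$

*Proof of Corollary 1.* Let $\mathcal E_t$ be the set of symbols whose term at time $t$ is positive. The function $f=\sum_t\mathbf 1\{X_t\in\mathcal E_t\}$ attains the stated value.

Conversely, let $f\ge0$ be 1-Lipschitz and let $f_t$ be its minimum over the first $t$ coordinates. Then $f=f_n+\sum_{t=1}^n(f_{t-1}-f_t)$. The constant $f_n\ge0$ contributes at most zero to $\mathbb E_af-e^\epsilon\mathbb E_bf$. The difference $f_{t-1}-f_t$ lies in $[0,1]$ and depends only on $\mathbf X_{[t,n]}$. By the Markov property, its conditional mean given $(X_0,X_t)$ is a $[0,1]$-valued function of $X_t$. Its contribution is therefore at most the $t$-th summand. $\blacksquare$

### B. Guarded Release

The program (3) has exponential size, so we also give an explicit mechanism. Fix $\epsilon>0$. Call a suffix $\mathbf x_{[t,n]}$ *safe* if $\mu_a(\mathbf x_{[t,n]})\le e^{\epsilon/2}\mu_b(\mathbf x_{[t,n]})$ for all $a,b$. The empty suffix is safe.

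*Guarded release* visits $t=n,n-1,\dots,1$. Having released $\mathbf x_{[t+1,n]}$, it computes
$$\beta_a=\Pr\nolimits_a\big(\mathbf X_{[t,n]}\text{ is unsafe}\mid\mathbf x_{[t+1,n]}\big),\qquad\beta=\max_a\beta_a,\qquad q=\min\{1,2\beta/\epsilon\}.$$
It stops if $\mathbf x_{[t,n]}$ is unsafe, and otherwise it stops with probability $q$. On stopping, it redacts $X_1,\dots,X_t$. If it does not stop, it releases $X_t$ and continues. The optional stops provide plausible deniability, as the optional redactions do in [1], [2].

**Lemma 1.** Guarded release is blind and $\epsilon$-private. Let $T$ be the largest $t$ for which $\mathbf X_{[t,n]}$ is unsafe, with $T=0$ if there is none. The cost is at most
$$\Big(1+\frac{2e^{\epsilon/2}}{\epsilon\,\pi_{\min}}\Big)\mathbb ET.$$

*Proof.* The mechanism never reads $X_0$. Under $\Pr_a$, a possible output with $t\ge1$ redactions has probability
$$\mu_a(\mathbf x_{[t+1,n]})\,\big(q+(1-q)\beta_a\big)$$
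times a factor independent of $a$. The first factor varies with $a$ by a ratio of at most $e^{\epsilon/2}$, because the suffix is safe. The second equals $1$ if $q=1$, and otherwise lies in $[q,(1+\epsilon/2)q]$. For $t=0$ the second factor is absent. This proves privacy.

Step $t$ is reached only on the event $\{T\le t\}$, which is determined by $\mathbf X_{[t+1,n]}$. On this event, every value of $X_0$ has posterior probability at least $\pi_{\min}e^{-\epsilon/2}$. Hence $\Pr(T=t\mid\mathbf X_{[t+1,n]})\ge\pi_{\min}e^{-\epsilon/2}\beta$ there. The probability of stopping at $t$ is thus at most
$$\Pr(T=t)+\frac2\epsilon\,\mathbb E\big[\beta\,\mathbf 1\{T\le t\}\big]\le\Big(1+\frac{2e^{\epsilon/2}}{\epsilon\,\pi_{\min}}\Big)\Pr(T=t).$$
Multiply by $t$ and sum. $\blacksquare$

### C. Achievability on Trees

Assume (2) throughout this subsection, and fix $\sigma\in(\sqrt d\,\lambda,1)$. Define the bounded random vectors $m_{v,j}\in\mathcal H$ by
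$$m_{v,j}(x)=\frac{\Pr(X_v=x\mid\text{the samples }j\text{ levels below }v)}{\pi_x}-1.$$

**Lemma 2 (Posterior moments).** For every $p\ge2$, we have $\|m_{v,j}\|_p\le K\sigma^j$.

Strong concentration under (2) is due to Sly and Zhang [14], and related moment bounds appear in [15]. We need this particular rate, so Appendix A gives a proof.

*Proof of sufficiency in Theorem 2(1).* Suppose $X_t$ lies in level $j$. By the Markov property, the vector $\big(\Pr(X_0=x\mid\mathbf X_{[t,n]})/\pi_x-1\big)_x$ is a conditional expectation of $m_{0,j}$. If $\mathbf X_{[t,n]}$ is unsafe, the norm of this vector exceeds $\tanh(\epsilon/4)$. There are $d^j$ indices in level $j$, each at most $2d^j$. Jensen's and Markov's inequalities give
$$\mathbb ET\le K\tanh(\epsilon/4)^{-p}\sum_{j\ge1}d^{2j}\sigma^{pj},$$
which is finite for large $p$. Lemma 1 now bounds the cost uniformly in $h$.

To run the mechanism, store at each vertex the likelihood vector of the released samples in its subtree. Assigning one more sample changes only the vectors on its path to the root. Each step therefore takes $O(h)=O(\log n)$ operations. $\blacksquare$

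The optimal exponent requires Theorem 1. Let $\mathcal F_j$ be generated by levels $j,\dots,h$, with $\mathcal F_{h+1}$ trivial. Fix $a,b$, let $\Lambda_j$ be the likelihood ratio $\mu_a/\mu_b$ on $\mathcal F_j$, and put $Z_j=\Lambda_j-\Lambda_{j+1}$. For $1\le j\le h$,
$$\Lambda_j=\frac{1+m_{0,j}(a)}{1+m_{0,j}(b)}.$$
The denominator is bounded below because $P$ is positive. Also $\Pr_b\le\Pr/\pi_{\min}$. Taking norms of $Z_j$ under $\Pr_b$, we obtain
$$\mathbb E_b[Z_j\mid\mathcal F_{j+1}]=0,\qquad\|Z_j\|_p\le K\sigma^j.\tag{4}$$
Let $V_j$ be the supremum of $\mathbb E_b\operatorname{Var}_b(f\mid\mathcal F_{j+1})$ over all $h\ge j$, all $b$, and all 1-Lipschitz $f$.

**Lemma 3 (Splitting the leakage across levels).** If $\epsilon_j\ge0$ and $\sum_j\epsilon_j\le\epsilon$, then
$$D_\epsilon(a,b)\le\sum_{j=1}^h\sqrt{V_j}\,\|Z_j'\|_2,\qquad Z_j'=Z_j\mathbf 1\{|Z_j|>\epsilon_j/2\}.$$

*Proof.* Let $f\ge0$ be 1-Lipschitz. Since $\sum_jZ_j=\Lambda_1-1$ and $e^\epsilon\ge1+\epsilon$,
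$$\mathbb E_af-e^\epsilon\mathbb E_bf\le\sum_j\mathbb E_b[f(Z_j-\epsilon_j)].$$
We have $|Z_j-Z_j'|\le\epsilon_j/2$, and hence $|\mathbb E_b[Z_j'\mid\mathcal F_{j+1}]|\le\epsilon_j/2$ by (4). It follows that $Z_j-\epsilon_j\le Z_j'-\mathbb E_b[Z_j'\mid\mathcal F_{j+1}]$. As $f\ge0$,
$$\mathbb E_b[f(Z_j-\epsilon_j)]\le\mathbb E_b\big[(f-\mathbb E_b[f\mid\mathcal F_{j+1}])\,Z_j'\big].$$
Apply the Cauchy–Schwarz inequality. $\blacksquare$

**Lemma 4 (Conditional variance).** For every $w>\sqrt d$, we have $V_j\le Kw^{2j}$.

Concentration on trees is known in terms of the one-step contraction coefficient [16], but (2) does not supply the required bound on that coefficient. Appendix B uses a bootstrap instead. A variance bound gives a coupling through Lemma 3, and the coupling gives a better variance bound.

*Proof of the upper bound in Theorem 2(2).* Fix $w>\sqrt d$, so that $w\sigma>d\lambda>1$. For $0<\epsilon<1$, let $r$ be the least integer with $\sigma^r\le\epsilon$. Set $\epsilon_j=0$ for $j\le r$, and
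$$\epsilon_j=(1-\sqrt\sigma)\,\epsilon\,\sigma^{(j-r)/2}\qquad(j>r).$$
These sum to at most $\epsilon$. For $j>r$, (4) gives
$$\|Z_j'\|_2\le(2/\epsilon_j)^p\,\|Z_j\|_{2p+2}^{p+1}\le K\sigma^j\sigma^{p(j-r)/2}.$$
Choose $p$ with $w\sigma^{1+p/2}<1$. Theorem 1 and Lemmas 3 and 4 yield
$$C_h(\epsilon)\le K\sum_{j\le r}(w\sigma)^j+K\sum_{j>r}(w\sigma)^j\sigma^{p(j-r)/2}\le K(w\sigma)^r\le K\epsilon^{-\log(w\sigma)/\log(1/\sigma)}.$$
The ratio of logarithms tends to $\alpha$ as $w\downarrow\sqrt d$ and $\sigma\downarrow\sqrt d\,\lambda$. $\blacksquare$

### D. Converses on Trees

We no longer assume (2). When $d\lambda>1$, we use the following statistic. Take a possibly complex eigenvector $\phi$ of $P$ with $\pi(\phi)=0$ and $|\phi|=1$, whose eigenvalue has modulus $\lambda$. Fix $a,b$ with $c_0=|\phi(a)-\phi(b)|>0$. For each $r\ge1$, we can choose a unit complex number $\zeta$ such that $g=\operatorname{Re}(\zeta\phi)\in\mathcal H$ satisfies
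$$|P^ig|\le\lambda^i\ \text{ for all }i\ge0,\qquad P^rg(a)-P^rg(b)=c_0\lambda^r.\tag{5}$$
For a set $\mathcal A$ of $\rho d^r$ vertices in level $r$, put
$$S=(d\lambda)^{-r}\sum_{v\in\mathcal A}g(X_v),\qquad B_r=\sum_{i=1}^r(d\lambda^2)^{-i}.$$

**Lemma 5 (Exponential moments).** Suppose $d\lambda>1$. There is $K_0=K_0(P,d)$ such that, for $0<\gamma\le1/K_0$ and all $x$,
$$\log\frac{\mathbb E_ae^{\gamma S}}{\mathbb E_be^{\gamma S}}\ge c_0\rho\gamma-2K_0\gamma^2,\qquad-\gamma\le\log\mathbb E_xe^{\gamma S}\le\gamma+2\gamma^2B_r.$$

Peres and Roch [17] bound such exponential moments when $d\lambda^2>1$. Appendix C covers the whole range $d\lambda>1$.

*Proof of the remaining parts of Theorem 2.* **Reconstruction.** If the root is reconstructible, some pair $a',b'$ has total variation distance at least $\tau>0$ at every level. Choose an event attaining this distance at each level, and let $f$ be the sum of their indicators. The levels are disjoint, so $f$ is 1-Lipschitz. Hence $D_\epsilon(a',b')\ge h(\tau+1-e^\epsilon)$, and Theorem 1 gives cost $\Omega(\log n)$ for small $\epsilon$.

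**The case $d\lambda>1$.** Fix $p\ge1$ and $1\le r\le h$. Take $\rho=1$, $\gamma=4\epsilon/c_0$ and $F=e^{\gamma S}$. Let $\epsilon$ be small enough in terms of $P,d,p$. Lemma 5 then applies to both $\gamma$ and $(p+1)\gamma$, and gives $\mathbb E_aF\ge e^{2\epsilon}\mathbb E_bF$. Consequently,
$$\mathbb E_aF-e^\epsilon\mathbb E_bF\ge(1-e^{-\epsilon})e^{-\gamma}\ge\epsilon/2.$$
Let $f=\min\{F,M\}$, where
$$M=\big(4\,\mathbb E_aF^{p+1}/\epsilon\big)^{1/p}\le K\epsilon^{-1/p}e^{K\epsilon^2B_r}.$$
Then $\mathbb E_a(F-f)\le M^{-p}\mathbb E_aF^{p+1}=\epsilon/4$, so $\mathbb E_af-e^\epsilon\mathbb E_bf\ge\epsilon/4$. The Lipschitz constant of $f$ is at most $2\gamma M(d\lambda)^{-r}$. Theorem 1 gives
$$C_h(\epsilon)\ge c\,\epsilon^{1/p}(d\lambda)^re^{-K\epsilon^2B_r}.\tag{6}$$

If $d\lambda^2>1$, then $B_r$ is bounded. If $d\lambda^2=1$, then $B_r=r$. In both cases $d\lambda>1$, and (6) with $r=h$ completes part 3. Part 3 implies necessity in part 1.

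If $d\lambda^2<1<d\lambda$, take the largest $r$ with $(d\lambda^2)^r\ge\epsilon^2$, and any $h\ge r$. Then $\epsilon^2B_r\le K$ and $(d\lambda)^r\ge c\epsilon^{-\alpha}$. Thus $C_\infty(\epsilon)\ge c\epsilon^{-\alpha+1/p}$. Since $p$ is arbitrary, part 2 follows. $\blacksquare$

*Proof of Theorem 3.* Fix an $\epsilon$-private LRM. Call a function $F_v$ on $\mathcal X$ *observable* at $v$ if $F_v(x)=\mathbb E[G_v(Y_v)\mid X_v=x]$ for some $G_v\ge0$. For observable functions, locality and privacy imply
$$\mathbb E_a\prod_vF_v(X_v)\le e^\epsilon\,\mathbb E_b\prod_vF_v(X_v)\qquad\text{for all }a,b.\tag{7}$$
This extends the pointwise-influence bound of [1], [2].

Call $v$ *open* if it releases every symbol with positive probability. At an open vertex, every $F_v\ge0$ is observable: take $G_v(\star)=0$ and $G_v(x)=F_v(x)/\Pr(Y_v=x\mid X_v=x)$. A vertex that is not open is redacted with probability at least $\pi_{\min}$.

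If all of level $j$ is open, then (7) applied to indicators gives $I_j\le\epsilon$. So the cost is at least $\pi_{\min}h$ whenever $\epsilon<\lim_jI_j$. Conversely, if $I_j\le\epsilon$, then redacting exactly the levels before $j$ is $\epsilon$-private by the Markov property. This proves the equivalence.

Now let $d\lambda>1$. We may assume $\sqrt\epsilon\le1/K_0$, since otherwise the claim is trivial for $K\ge K_0$. Let $\mathcal A$ be the set of open vertices in level $r$. Apply (7) to $F_v=\exp(\gamma(d\lambda)^{-r}g)$ for $v\in\mathcal A$, with $\gamma=\sqrt\epsilon$. Lemma 5 gives $c_0\rho\sqrt\epsilon\le(1+2K_0)\epsilon$, so $\rho\le K\sqrt\epsilon$. Summing over levels proves the bound.

For a binary alphabet, fix a symbol $x$ with complement $\bar x$. Let $\mathcal A$ instead consist of the vertices in level $r$ that release $x$ with positive probability. Replacing $g$ by $-g$ and exchanging $a,b$ preserves (5), so we may assume $g(x)\ge g(\bar x)$. Then $F_v$ is a nonnegative combination of $1$ and the indicator of $x$, and so is observable on $\mathcal A$. Again $\rho\le K\sqrt\epsilon$. A vertex outside the two sets obtained for $x$ and $\bar x$ is always redacted. $\blacksquare$

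## V. Discussion and Conclusion

**(Q1) What forces redaction:** Up to constant factors, the only obstruction is a nonnegative statistic of unit sensitivity whose mean changes by more than a factor $e^\epsilon$ with $X_0$. On a chain, additive statistics suffice. On a tree in the regime of Theorem 2(2), the exponent is set by the level $r$ with $(\sqrt d\,\lambda)^r\approx\epsilon$.

**(Q2) Rare revealing datasets:** A mechanism can release from far to near, stop before the posterior moves too much, and mask these stops with optional ones. For $d\lambda>1$, positive leakage is essential to this. By (6), perfect privacy then has unbounded cost, unlike on an ergodic chain [6].

**(Q3) Locality:** An LRM that can release each of several values can also release all of them together. It must therefore guard against the worst configuration, however unlikely. A general mechanism pays for a configuration in proportion to its probability. For example, with $d=8$ and flip probability $3/8$, every private LRM has utility $O(\sqrt\epsilon)$, whereas $\epsilon^{-2+o(1)}$ expected redactions suffice at any size.

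The mechanism attaining the exponent $\alpha$ comes from the linear program (3). For guarded release, we have shown only a bound polynomial in $1/\epsilon$. Attaining $\alpha$ efficiently remains open, as do thresholds for graphs with cycles and for many simultaneous requests.

## Statement of AI Use

This manuscript, including its proofs, was produced by Claude (Anthropic).

## Appendix A: Proof of Lemma 2

Put $\kappa_j=\|m_{v,j}\|_p$, which does not depend on $v$. Non-reconstruction and boundedness give $\kappa_j\to0$. Fix $\lambda'>\lambda$ with $\sqrt d\,\lambda'<\sigma$.

*Sums over a level.* We claim that, with $K$ independent of $\ell$ and $j$,
$$\Big\|\sum_{v\text{ in level }\ell}m_{v,j}\Big\|_p\le Kd^{\ell/2}\kappa_j.\tag{8}$$
Fix a coordinate $x$ and put $g(y)=\mathbb E[m_{v,j}(x)\mid X_v=y]$. Since $\mathbb Em_{v,j}=0$, we have $g\in\mathcal H$. Also $|g|\le\kappa_j/\pi_{\min}$.

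Form the Doob martingale of the $x$-coordinate of the sum. First reveal levels $0,\dots,\ell$ one vertex at a time, and then reveal the subtrees rooted in level $\ell$ one at a time. By (1), a vertex in level $\ell-i$ contributes an increment of size at most $2d^i|P^ig|\le K(d\lambda')^i\kappa_j$. A subtree contributes an increment of $L^p$ norm at most $2\kappa_j$.

For martingale increments and $p\ge2$, Burkholder's and Minkowski's inequalities give $\|\sum\Delta_i\|_p^2\le K\sum\|\Delta_i\|_p^2$. Since $d\lambda'^2<1$, we have $\sum_{i\le\ell}d^{\ell-i}(d\lambda')^{2i}\le Kd^\ell$. This proves (8).

*Linearization.* By Bayes' rule, $1+m_{v,j+1}$ is the coordinatewise product
$$\prod_{u\text{ child of }v}(1+Pm_{u,j})=1+\sum_uPm_{u,j}+R$$
divided by its $\pi$-average $1+\pi(R)$. Here $|R|\le K\sum_{u\ne u'}|m_{u,j}||m_{u',j}|$. Each factor is at least the smallest entry of $P$, so the divisor is bounded below. Hence
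$$\Big|m_{v,j+1}-\sum_uPm_{u,j}\Big|\le K\sum_{u\ne u'}|m_{u,j}||m_{u',j}|.\tag{9}$$
The children's vectors are independent given $X_v$. Conditioning on $X_v$ increases a nonnegative expectation by a factor of at most $1/\pi_{\min}$. Thus the right side of (9) has $L^p$ norm at most $K\kappa_j^2$. In particular, $\kappa_{j+1}\le K\kappa_j$.

Iterating (9) shows that $m_{0,j+\ell}$ differs from $P^\ell\sum_{v\text{ in level }\ell}m_{v,j}$ by at most $K_\ell\kappa_j^2$ in $L^p$. By (1) and (8),
$$\kappa_{j+\ell}\le\big(K(\sqrt d\,\lambda')^\ell+K_\ell\kappa_j\big)\kappa_j,$$
where $K$ does not depend on $\ell$. Fix $\ell$ so that the first term in parentheses is at most $\sigma^\ell/2$. Since $\kappa_j\to0$, we get $\kappa_{j+\ell}\le\sigma^\ell\kappa_j$ for all large $j$. $\blacksquare$

## Appendix B: Proof of Lemma 4

Call $w$ *admissible* if $V_j=O(w^{2j})$. Levels $1,\dots,j$ contain at most $2d^j$ samples, so the conditional variance is always at most $4d^{2j}$. Thus $d$ is admissible. We show that if $w$ is admissible, then so is every $w'>\max\{\sqrt d,\sigma w\}$. As $\sigma<1$, finitely many iterations then reach any number above $\sqrt d$.

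*From variance to coupling.* Let $A_\ell=\max_{a,b}D_0(a,b)$ on the tree of depth $\ell$. Lemma 3 with $\epsilon=0$ and (4) give $A_\ell\le K\sum_{j\le\ell}(\sigma w)^j$. Choose $w_1$, then $\ell$ and $\delta>0$, such that
$$\max\{\sqrt d,\sigma w\}<w_1<w',\qquad A_\ell+1\le w_1^\ell,\qquad d^\delta w_1<w'.$$
Next choose $\eta>0$ so small that the following holds. Reweighting a law on the tree of depth $\ell$ by a product of $d^\ell$ factors in $[1-\eta,1+\eta]$, and normalizing, moves it by at most $1/2$ in transport distance.

*From coupling to variance.* Fix $j\le h$ and condition on $\mathcal F_{j+1}$. Levels $0,\dots,j$ remain a tree-indexed Markov chain. Say that a non-root vertex in level $j-s$ has height $s$. For such a vertex $v$, consider its subtree cut at level $j$, including $v$ itself. Let $W_v$ be the largest transport distance between the conditional laws of this subtree given two values of $X_v$. Then $1\le W_v\le2d^s$.

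Reveal the vertices in level order. Given the vertices before $v$, the subtree of $v$ is independent of the other unrevealed vertices. For a 1-Lipschitz $f$, the martingale increment at $v$ is therefore at most $W_v$ in absolute value, and
$$\operatorname{Var}_b(f\mid\mathcal F_{j+1})\le\sum_vW_v^2.\tag{10}$$

For $u$ at height $s$, write $m_u=m_{u,s+1}$. If $j=h$, there is no conditioning and we put $m_u=0$. Let $\mathcal G\in\mathcal F_{j+1}$ be the event that $|m_u|\le\eta$ for all $u$ of height at least $\delta j$. Lemma 2 with large $p$ and a union bound give
$$\Pr\nolimits_b(\mathcal G^c)\le Kd^j\sigma^{p\delta j}\le Kd^{-2j}.$$
So $\mathcal G^c$ contributes at most $K$ to $V_j$.

On $\mathcal G$, take $v$ of height $s\ge\delta j+\ell$, and let $u$ range over its descendants $\ell$ levels below. Given $X_v$, the conditional law of the next $\ell$ levels is the original law reweighted by $\prod_u(1+m_u(X_u))$. For any two values of $X_v$, these levels can thus be coupled with at most $A_\ell+1\le w_1^\ell$ expected disagreements. Below each $u$, use identical copies if the values at $u$ agree, and an optimal coupling otherwise. Since $W_u\ge1$, this gives
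$$W_v\le1+w_1^\ell\max_uW_u.$$

At heights below $\delta j+\ell$, we have $W_v\le2d^{\delta j+\ell}$. Iterating and summing a geometric series yields $W_v\le Kd^{\delta j}w_1^s$ at every height $s$. As $w_1^2>d$, the right side of (10) is at most
$$Kd^{2\delta j}\sum_{s<j}d^{j-s}w_1^{2s}\le Kj\,(d^\delta w_1)^{2j}\le K(w')^{2j}.$$
Hence $w'$ is admissible. $\blacksquare$

## Appendix C: Proof of Lemma 5

Say that a vertex in level $r-i$ has height $i$, and put $t_i=\gamma(d\lambda)^{i-r}\le\gamma$. Let $\mathcal A_v$ and $S_v$ be the parts of $\mathcal A$ and $S$ in the subtree of $v$. Define
$$L_v(x)=\log\mathbb E[e^{\gamma S_v}\mid X_v=x],\qquad\bar L_v=L_v-\pi(L_v).$$
For $v$ of positive height, conditional independence gives
$$L_v=\sum_{u\text{ child of }v}\log(Pe^{L_u})=\sum_u(PL_u+R_u),\qquad0\le R_u\le|\bar L_u|^2/2.$$
The bounds on $R_u$ are Jensen's inequality and Hoeffding's lemma. Unrolling from a vertex $v$ of height $i$,
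$$L_v=\gamma(d\lambda)^{-r}|\mathcal A_v|\,P^ig+\sum_{l<i}\ \sum_{\substack{u\text{ below }v\\\text{of height }l}}P^{i-l-1}R_u.\tag{11}$$
By (5), the first term lies in $\mathcal H$ and has norm at most $t_i$.

We show by induction on $i$ that $|\bar L_v|\le2t_i$. This is clear for $i=0$. Because $d\lambda>1$, we can fix $\lambda'$ with $\lambda<\lambda'<d\lambda^2$. The induction hypothesis gives $R_u\le2t_l^2$ at height $l<i$. By (1), the second term of (11), after subtracting its $\pi$-average, has norm at most
$$K\sum_{l<i}(d\lambda')^{i-l}t_l^2=Kt_i^2\sum_{l<i}\Big(\frac{\lambda'}{d\lambda^2}\Big)^{i-l}\le K_0t_i^2.$$
This defines $K_0$. For $\gamma\le1/K_0$ the bound is at most $t_i$, which completes the induction.

At the root, the first term of (11) contributes $c_0\rho\gamma$ to $L_0(a)-L_0(b)$, by (5). The second contributes at most $2K_0\gamma^2$ in absolute value. This proves the first claim.

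For the second claim, the first term of (11) has norm at most $\gamma$, and the second term lies between $0$ and $2\sum_{l<r}d^{r-l}t_l^2=2\gamma^2B_r$. $\blacksquare$
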